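# A lower bound with exponent 4/5 on the convergence rate of the low-temperature SK free energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that in the Sherrington–Kirkpatrick model without external field, at every fixed inverse temperature $\beta>1$, the expected free energy per spin differs from its limit by at least $cN^{-4/5}(\log N)^{-2}$ for all large $N$. This limits how far the convergence rate obtained by Boursier and Mourrat for multi-species Ising spin glasses can be improved. We perturb the Parisi measure by about $N^{1/5}$ independent oscillations, and show by a second-order cavity computation that the overlap cannot follow them. Each oscillation then forces a contribution of order $1/N$ to the remainder in Guerra's interpolation. We do not prove a matching upper bound.

## 1. Introduction

This paper concerns the speed at which the free energy of a mean-field Ising spin glass converges. Boursier and Mourrat [4] identified the limit for all multi-species models with $\pm1$ spins, on the full cube and on each slice of fixed magnetization. Their proof is quantitative. When the species proportions equal their limits, Propositions 7.5 and 8.5 of [4] give an error $O((\log N/N)^{1/4})$; see also [5]. We show that the exponent $1/4$ cannot be raised above $4/5$, even for one species with a convex covariance and no external field.

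Let $H_N$ be the centered Gaussian field on $\{-1,1\}^N$ with covariance $NR^2$, where $R=\sigma^1\cdot\sigma^2/N$ is the overlap. With the sign convention of [4], we set
$$\bar F_N(t,0):=-\frac1N\mathbb E\log\sum_\sigma2^{-N}\exp\big(\sqrt{2t}H_N(\sigma)-Nt\big),\qquad f:=\lim_{N\to\infty}\bar F_N(t,0).$$
If $Z_N$ is the usual Sherrington–Kirkpatrick (SK) partition function at inverse temperature $\beta=2\sqrt t$, then $\bar F_N(t,0)=t+\log2-N^{-1}\mathbb E\log Z_N$. The low-temperature phase is $t>1/4$.

**Theorem 1.1** (Lower bound on the finite-size correction). *For every $t>1/4$, there exist $c>0$ and $N_0<\infty$ such that, for every $N\ge N_0$,*
$$\bar F_N(t,0)-f\ \ge\ \frac{c}{N^{4/5}(\log N)^2}.\tag{1.1}$$

For even $N$, the same bound holds on the slice of zero magnetization. Indeed, restricting the sum increases $\bar F_N(t,0)$ and leaves the limit unchanged [4, Section 10].

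The closest earlier result is due to Aronow and Lopatto [1, Theorem 1.4], who placed the left side of (1.1) between $cN^{-11/12}$ and $CN^{-2/3}$. They deduce their lower bound from a lower bound on the variance of $\log Z_N$. This variance is now known to be of order $N^{1/3}$ [14], so the fluctuations of the free energy per spin have size $N^{-5/6}$. Theorem 1.1 shows that the bias exceeds these fluctuations by a power of $N$.

In physics, a correction of order $N^{-2/3}$ was predicted in [2]. The correction is related in [9] to the locking of the overlaps of coupled systems, a mechanism close in spirit to ours. The scale $N^{-1/5}$ that appears below agrees with the fifth-power cost of violations of ultrametricity computed in [10].

**Proof ideas.** In Guerra's interpolation [11], a fraction $\kappa$ of the interaction is replaced by a cascade field described by a measure $\mu$. The derivative in $\kappa$ is a mean square deviation of the overlap, which we need to bound from below. We take $\kappa\approx\ell^2$, where $\ell$ is slightly larger than $N^{-1/5}$. We then modulate the density of the Parisi measure, with a small amplitude $\alpha$, on about $1/\ell$ intervals of length $\ell$.

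If the mean overlap followed this modulation, the self-consistency equation of the Parisi measure would be violated by about $\alpha\ell^3$. We show that, against suitable oscillating test functions, this equation holds at finite $N$ with an error of about $(\kappa N)^{-1}$. That is much smaller than the available bound $(\kappa N)^{-2/3}$ on the variance of the overlap. The gain is possible because the coefficient of this variance in the cavity expansion vanishes inside the support of the Parisi measure.

The mean overlap therefore does not follow the modulation, and the interpolating free energy is curved in the modulated directions. Its curvature is bounded by the variance of the overlap, which must then be at least of order $(\kappa N\ell)^{-1}$. Integrating in $\kappa$ gives $(N\ell)^{-1}$. The modulation itself costs $\alpha^2\ell^4$. We thus need $\alpha^2\ell^4\ll(N\ell)^{-1}$ and $(N\ell^2)^{-1}\ll\alpha\ell^3$, and these are compatible when $N\ell^5\gg1$.

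We rely on the description of the free energy on one branch from [4], and on the structure of the Parisi measure found by Lopatto [12, 13]. Three ideas come from [1]: the Brascamp–Lieb bound on level averages, the use of optimality conditions at finite $N$, and the comparison of a level with averages on either side of it. Lemma 3.2 adapts an estimate from stochastic localization [8], and the cavity interpolation is of the type used in [17].

**Organization of the paper.** Section 2 recalls the results we use. Section 3 bounds the fluctuations of the overlap, and Section 4 derives the cavity equation. Section 5 shows that the overlap does not follow the modulation. Section 6 proves Theorem 1.1.

## 2. The interpolating free energy on one branch

We fix $t>1/4$. The constants $c,C\in(0,\infty)$ depend only on $t$. We write $\bar F_N(t,q)$ for the enriched free energy of [4] at a bounded increasing path $q$. The initial condition $\psi(q):=\bar F_N(0,q)$ does not depend on $N$.

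### 2.1. The branch

Let $\mu$ be a probability measure on $[0,1]$, with distribution function $\zeta$ and right-continuous quantile function $a$. For $\kappa\in(0,1]$, we set $D:=2t\kappa$ and $t':=(1-\kappa)t$. Let $U$ solve, on $[0,1]\times\mathbb R^N$,
$$\partial_uU+D\big(\Delta U+\zeta(u)|\nabla U|^2\big)=0,\qquad U(1,x)=\log\sum_\sigma2^{-N}e^{\sqrt{2t'}H_N(\sigma)+x\cdot\sigma}.$$
The branch solves $dX=2D\zeta\nabla U(u,X)\,du+\sqrt{2D}\,dW$ with $X(0)=0$. A configuration $\sigma$ is then sampled from the Gibbs measure in the field $X(1)$. Let $\mathcal G(u)$ be generated by $H_N$ and by $W$ up to time $u$. We define
$$\mathbf m(u):=\nabla U(u,X(u)),\qquad \mathsf K(u):=\nabla^2U(u,X(u)),\qquad \mathsf C(u):=\operatorname{Cov}(\sigma\mid\mathcal G(u)),$$
as well as $S(u):=|\mathbf m(u)|^2/N$ and $\gamma(u):=\mathbb ES(u)$.

We call $u$ the *time* and $r\in[0,1)$ the *level*. A subscript $r$ denotes evaluation at time $a(r)$. We also write
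$$p(r):=\gamma(a(r)),\qquad\tilde\sigma_r:=\sigma-\mathbf m_r,\qquad L_r:=\big(2\sigma\cdot\mathbf m_r-|\mathbf m_r|^2\big)/N.$$
Two replicas at level $r$ are sampled from two branches that share the disorder and the noise up to time $a(r)$, and have independent noises afterwards. We denote their law by $\mathbb P_r$, so that $\mathbb E_rR=p(r)=\mathbb EL_r$. The interpolating free energy is
$$G(\kappa,\mu):=\bar F_N(t',2t\kappa a)-t\kappa\int_0^1a^2=(1+\kappa)t-\frac{\mathbb EU(0,0)}N-t\kappa\int u^2\,d\mu .$$
At $\kappa=0$, it equals $\bar F_N(t,0)$.

**Proposition 2.1** (Identities along the branch [1, 4]). *We have $\mathbf m(u)=\mathbb E[\sigma\mid\mathcal G(u)]$ and*
$$d\mathbf m=\sqrt{2D}\,\mathsf K\,dW,\qquad\mathsf K(u)\succeq\zeta(u)\mathsf C(u),\tag{2.1}$$
$$\partial_\kappa G(\kappa,\mu)=-tM(\kappa,\mu),\qquad M(\kappa,\mu):=\int_0^1\mathbb E_r(R-a(r))^2\,dr.\tag{2.2}$$
*For every bounded measurable $g$,*
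$$\operatorname{Var}\Big(\int_0^1g(r)L_r\,dr\Big)\le\frac4{N^2}\int_0^1g(r)^2\,\mathbb E\operatorname{tr}(\mathsf K_r\mathsf C_r)\,dr.\tag{2.3}$$

When $a$ is a regular path in the sense of [4], these are Lemma 3.1, Theorem 4.1 and Proposition 5.4 there, after the time change $u=a(r)$. The validity of the last one on the full cube without field is explained after its proof.

The general case follows by approximation. For fixed $N$, the spatial derivatives of $U$ of each positive order are bounded uniformly in $\mu$ and in the disorder. Moreover, $U$, these derivatives and $X$ are Lipschitz functions of $\zeta\in L^1$. Both facts follow by differentiating the equation and applying the maximum principle and Gronwall's lemma.

By (2.1), $\gamma$ is $C^1$, with $\gamma'=2D\,\mathbb E\operatorname{tr}\mathsf K^2/N$. Since $U$ is even in $x$, we have $\gamma(0)=0$.

Let $\mathcal A:=\partial_u+D\Delta+2D\zeta\nabla U\cdot\nabla$. The first two derivatives $U_1,U_2$ of $U$ with respect to $\zeta$ in a direction $\eta$ vanish at time $1$ and solve
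$$\mathcal AU_1=-D\eta|\nabla U|^2,\qquad\mathcal AU_2=-2D\zeta|\nabla U_1|^2-4D\eta\,\nabla U\cdot\nabla U_1.\tag{2.4}$$
Itô's formula gives $\mathbb EU_1(0,0)=DN\int\eta\gamma$. The derivative of $G(\kappa,\cdot)$ at $\mu$ in the direction $\mu'-\mu$ is therefore
$$2t\kappa\int\Big(\int_0^u(\gamma(v)-v)\,dv\Big)(\mu'-\mu)(du).\tag{2.5}$$

### 2.2. One spin, and the Parisi measure

When $N=1$ and $\kappa=1$, we write $\Phi_\mu$ for $U$ and $\Gamma_\mu$ for $\gamma$. We set
$$A_\mu(u):=\mathbb E\big[\partial_x^3\Phi_\mu(u,X(u))^2\big],\qquad B_\mu(u):=\mathbb E\big[\partial_x^2\Phi_\mu(u,X(u))^3\big].$$
Itô's formula gives, almost everywhere,
$$\Gamma_\mu''=16t^2(A_\mu-2\zeta B_\mu).\tag{2.6}$$

The Parisi formula [11, 16] states that $f=\max_\mu G(1,\mu)$. Let $\mu_*$ be the maximizer; a star marks the objects associated with it. We use the following result of Lopatto ([12, Theorem 1.1], and [13] for the positivity of the density):

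> For $t>1/4$, the support of $\mu_*$ is an interval $[0,q_*]$ with $0<q_*<1$. On $[0,q_*)$, the measure $\mu_*$ has a density that extends to a smooth, strictly positive function on $[0,q_*]$.

In particular, $a_*$ is Lipschitz. By (2.5) and (2.6),
$$\Gamma_*(u)=u\quad\text{and}\quad A_*(u)=2\zeta_*(u)B_*(u)\qquad\text{on }[0,q_*).\tag{2.7}$$
Since $\partial_x^2\Phi_*>0$, we also have $B_*\ge c$.

By Itô's formula, $A_\mu'$ and $B_\mu'$ are expectations of polynomials in $\zeta(u)$ and in the spatial derivatives of $\Phi_\mu$. They are thus bounded. With $d_1:=\|\zeta-\zeta_*\|_{L^1}$, the Lipschitz dependence on $\zeta$ gives
$$\begin{gathered}|\Gamma_\mu-\Gamma_*|+|A_\mu-A_*|+|B_\mu-B_*|\le Cd_1,\\ |A_\mu'-A_*'|+|B_\mu'-B_*'|\le C\big(d_1+|\zeta-\zeta_*|\big).\end{gathered}\tag{2.8}$$

**Lemma 2.2** (Cost of moving the measure). *We have $f-t\kappa\|a-a_*\|_{L^2}^2\le G(\kappa,\mu)\le\bar F_N(t,0)$.*

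*Proof.* The upper bound follows from (2.2). For the lower bound, let $q=2t\kappa a$. By [4, Theorem 4.1], the derivative of $\lambda\mapsto\bar F_N(\lambda t',q+2(1-\lambda)t'a_*)$ is $t'$ times the average of $R^2-2a_*(r)R\ge-a_*(r)^2$. Hence
$$\bar F_N(t',q)\ge\psi(q+2t'a_*)-t'\int a_*^2.$$
The function $\psi$ is convex and is supported at $2ta_*$ by the path $\Gamma_*\circ a_*=a_*$; see [6] and [4, Proposition 6.10]. Therefore
$$\psi(q+2t'a_*)\ge\psi(2ta_*)+2t\kappa\int a_*(a-a_*).$$
We conclude using $f=\psi(2ta_*)-t\int a_*^2$. ∎

### 2.3. Several replicas

We also use the Poisson–Dirichlet cascade with uniformly distributed levels [7, Section 4]. We write $\nu$ for the disorder-averaged Gibbs measure on replicas. Any $n$ replicas span a tree with leaves $1,\dots,n$. The pair $ij$ separates at a vertex $i\wedge j$, whose level is denoted by $r_{ij}$.

The next facts are the standard invariance properties of the cascade [3, 15]. The case $n=2$ is detailed in [4, Appendix A]. They pass from step paths to bounded paths by continuity.

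* For each shape of the tree, the levels $r_v$ of the internal vertices have a density proportional to $\prod_vr_v^{k_v-2}$, on the set where levels increase away from the root. Here $k_v$ is the number of children of $v$. This law does not depend on the Hamiltonian.
* Given the tree, the configurations are sampled from $n$ branches with the same disorder. Branches $i$ and $j$ share their noise up to time $a(r_{ij})$.
* Blocks of spins that do not interact are independent given the tree. Adding a Gaussian field that depends only on the leaf does not change the joint law of the tree and the configurations.

For one spin, the conditional expectation of a product of replicas of the spin is a Lipschitz function of the branching times, uniformly in $\mu$. This follows from Itô's formula, since the conditional expectations attached to subtrees have bounded derivatives in the field.

Finally, suppose that the Hamiltonian has covariance $2(c^0+\lambda\Delta)$, constant on the diagonal. For a bounded function $F$ of $n$ replicas, Gaussian integration by parts gives
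$$\begin{gathered}\partial_\lambda\nu_\lambda(F)=\nu_\lambda(F\,\mathfrak D_n\Delta),\\ \mathfrak D_n\Delta:=2\sum_{i<j\le n}\Delta_{ij}-2n\sum_{i\le n}\Delta_{i,n+1}+n(n+1)\Delta_{n+1,n+2}.\end{gathered}\tag{2.9}$$

## 3. Fluctuations of the overlap

We split the centered overlap at level $r$ as
$$R-p(r)=s_r+\rho,\qquad s_r:=S_r-p(r),\qquad\rho:=R-S_r.$$
In this section we show that $\rho$ is very small, and that $s_r$ becomes equally small after averaging over levels.

We first fix the scales. Let $b,b_0\in(0,1)$ be constants to be chosen later, and set
$$k:=\Big\lfloor\frac{bN^{1/5}}{\log^2N}\Big\rfloor,\qquad\ell:=\frac{q_*}{3k},\qquad\alpha:=\Big(\frac{b_0}{N\ell^5}\Big)^{1/2}.\tag{3.1}$$
From now on, $\kappa\in[\ell^2,2\ell^2]$, and
$$\varepsilon:=\frac1{4t\kappa N},\qquad\delta:=(\varepsilon\log^2N)^{1/6}.$$
Up to logarithms, $\ell\approx N^{-1/5}$, $\varepsilon\approx N^{-3/5}$ and $\delta\approx N^{-1/10}$. We take $N$ large in terms of $t,b,b_0$. The constants $c,C$ do not depend on $b$ or $b_0$. We write $\|\cdot\|$ for the $L^2$ norm of a random variable.

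**Definition 3.1.** The measure $\mu$ is *admissible* if $\|a-a_*\|_{L^2}+\|p-a_*\|_{L^2}\le\ell$ and, for every $u\in\operatorname{supp}\mu$ and $v\in[0,u]$,
$$\gamma'(u)\le2,\qquad\gamma(u)-\gamma(v)\le4(u-v).\tag{3.2}$$

In this section and the next, $\mu$ is admissible. Then $\mathbb E\operatorname{tr}\mathsf K_r^2\le2\varepsilon N^2$. Since $\zeta(a(r))\ge r$, Proposition 2.1 gives
$$\frac{\mathbb E\operatorname{tr}\mathsf C_r^2}{N^2}\le\frac{2\varepsilon}{r^2},\qquad\operatorname{Var}\Big(\int g(r)L_r\,dr\Big)\le8\varepsilon\int\frac{g(r)^2}r\,dr.\tag{3.3}$$

The functions $a$ and $p$ are nonnegative and increasing, while $a_*$ is Lipschitz with $a_*(0)=0$. The $L^2$ bound therefore implies $|a-a_*|+|p-a_*|\le C\ell^{2/3}=o(\delta)$ on $[0,1/2]$. With $\bar r:=r+\delta$ and $r_0:=\min(\zeta_*(q_*/4),1/4)$, we deduce
$$a(r)+p(r)\le C\bar r\quad(0\le r<1),\qquad a(y)-a(y/2)\ge cy\quad(\delta\le y\le r_0).\tag{3.4}$$

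**Lemma 3.2** (Localization). *For $u<v$ with $\zeta(u)>0$,*
$$\mathbb E[\mathsf C(v)\mid\mathcal G(u)]\preceq\frac{N\varepsilon}{\zeta(u)^2(v-u)}\,\mathrm{Id}.$$

*Proof.* For a unit vector $\mathbf e$, let $\varphi(v):=\mathbb E[\mathbf e\cdot\mathsf C(v)\mathbf e\mid\mathcal G(u)]$. By (2.1) and Jensen's inequality,
$$\varphi'=-2D\,\mathbb E\big[|\mathsf K\mathbf e|^2\mid\mathcal G(u)\big]\le-2D\zeta(u)^2\varphi^2.$$
We integrate this inequality and use $2D=(N\varepsilon)^{-1}$. ∎

Let $\mathfrak n$ be the probability measure on $[0,1]$ with density proportional to $(r+1/N)^{-1}$.

**Lemma 3.3** (Small fluctuations). *For every $r\in(0,1)$ and every bounded $g$,*
$$\mathbb E_r\rho^2\le\frac{C\varepsilon\log^2N}{r^2},\qquad\int_0^1(\mathbb E_r\rho^2)^{1/2}dr\le C\sqrt\varepsilon\log^2N,\tag{3.5}$$
$$\Big\|\int_0^1g(r)s_r\,dr\Big\|\le C\sqrt\varepsilon\,\log^2N\,\|g\|_{L^2(\mathfrak n)}.\tag{3.6}$$

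*Proof.* Let $\Lambda_r:=\mathbf m_r\cdot\tilde\sigma_r/N$. We first show that
$$\|\Lambda_r\|\le C\sqrt\varepsilon\,r^{-1}\log N.\tag{3.7}$$
Fix $r'\in[r/2,r]$, and set $v:=a(r)$ and $u_j:=v-2^{-j}(v-a(r'))$. The increment $\mathbf e_j:=\mathbf m(u_{j+1})-\mathbf m(u_j)$ is $\mathcal G(u_{j+1})$-measurable. By (3.2),
$$\mathbb E|\mathbf e_j|^2/N\le4(v-u_j)=8(v-u_{j+1}).$$
Since $\zeta(u_{j+1})\ge r/2$, Lemma 3.2 gives $\|\mathbf e_j\cdot\tilde\sigma_r/N\|^2\le32\varepsilon/r^2$. For $J=\lceil\log_2N\rceil$, the remainder satisfies $\|(\mathbf m_r-\mathbf m(u_J))\cdot\tilde\sigma_r/N\|^2\le C/N$, again by (3.2). Summing over $j<J$, we obtain
$$\|(\mathbf m_r-\mathbf m_{r'})\cdot\tilde\sigma_r/N\|\le C\sqrt\varepsilon\,r^{-1}\log N.$$
Let $\bar{\mathbf m}$ and $\bar L$ be the averages of $\mathbf m_{r'}$ and $L_{r'}$ over $r'\in[r/2,r]$. Then $2\bar{\mathbf m}\cdot\tilde\sigma_r/N=\bar L-\mathbb E[\bar L\mid\mathcal G_r]$, whose norm is at most $C\sqrt\varepsilon/r$ by (3.3). This proves (3.7).

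We have $\rho=\Lambda_r^1+\Lambda_r^2+\tilde\sigma_r^1\cdot\tilde\sigma_r^2/N$, where the superscripts label the replicas. The last term has second moment $\mathbb E\operatorname{tr}\mathsf C_r^2/N^2$, which gives the first bound in (3.5). We also have $s_r=L_r-p(r)-2\Lambda_r$. The other two bounds follow from (3.3) and (3.7) for $r\ge1/N$, and from boundedness for $r<1/N$. ∎

Let $m_j(r):=\mathbb E_r|R-p(r)|^j$.

**Lemma 3.4** (Higher moments). *We have*
$$\int_0^1\big(m_4(r)+\bar r\,m_3(r)\big)\,dr\le C\delta^6,\qquad\int_0^1m_2\le\int_0^1m_3^{2/3}\le C\delta^4.$$

*Proof. Step 1: tails of $s_r$.* For $r'\le r$, we have $\mathbb E[L_{r'}\mid\mathcal G_r]=S_r-|\mathbf m_r-\mathbf m_{r'}|^2/N\le S_r$. For $r'\ge r$, we have $\mathbb E[L_{r'}\mid\mathcal G_r]=\mathbb E[S_{r'}\mid\mathcal G_r]\ge S_r$.

Let $0<w\le w_r:=\frac12\min(r,1-r)$ and $o_r(w):=p(r+w)-p(r-w)$. Averaging the two inequalities over $[r-w,r]$ and $[r,r+w]$ respectively, and using (3.3), we obtain
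$$\mathbb E\big(|s_r|-o_r(w)\big)_+^2\le\frac{C\varepsilon}{rw}.\tag{3.8}$$
Let $\mathcal O(r)$ be the sum of $o_r(w)/w$ over the dyadic numbers $w\in[N^{-2},w_r]$. Given $y\in(0,1]$, take the largest such $w$ with $o_r(w)\le y$. Then $1/w\le2/w_r+2\mathcal O(r)/y$, so
$$\mathbb P(|s_r|>2y)\le\frac{C\varepsilon}{ry^2}\Big(\frac1{w_r}+\frac{\mathcal O(r)}y\Big).\tag{3.9}$$
If there is no such $w$, the right side exceeds $1$ and (3.9) still holds.

*Step 2: large overlaps at low levels.* Let $2\bar r\le y\le r_0$, and consider two branches separating at level $r$. We decompose their configurations at level $y$:
$$NR=\mathbf m_y^1\cdot\mathbf m_y^2+\tilde\sigma_y^1\cdot\mathbf m_y^2+\mathbf m_y^1\cdot\tilde\sigma_y^2+\tilde\sigma_y^1\cdot\tilde\sigma_y^2.$$
The first term is at most $N\max(S_y^1,S_y^2)$ in absolute value, and $\mathbb E(S_y-Cy)_+^2\le C\varepsilon/y^2$ by (3.4) and (3.8). The last term has second moment $\mathbb E\operatorname{tr}(\mathsf C_y^1\mathsf C_y^2)\le2\varepsilon N^2/y^2$, by Cauchy–Schwarz and (3.3).

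For the cross terms, the noise of the first branch after time $a(y/2)$ is independent of the second branch. Lemma 3.2 and (3.4) give
$$\|\tilde\sigma_y^1\cdot\mathbf m_y^2/N\|^2\le\frac{4\varepsilon\,p(y)}{y^2(a(y)-a(y/2))}\le\frac{C\varepsilon}{y^2}.$$
Thus $\mathbb E_r(|R|-Cy)_+^2\le C\varepsilon/y^2$. This is trivial for $y>r_0$ if $C$ is large. Consequently,
$$\mathbb P_r(|R-p(r)|>y)\le C\varepsilon y^{-4}\qquad(y\ge C\bar r).\tag{3.10}$$

*Step 3: integration.* Since $\varepsilon\le\delta^4$, the bound (3.10) gives $m_3\le C\bar r^3$ and $m_4\le C\bar r\,m_3+C\varepsilon\log N$. Using also (3.5), and (3.9) for $y\ge1/N$, we get
$$\begin{aligned}m_3(r)&\le C\,\mathbb E\min(|s_r|,\bar r)^3+C\bar r\,\mathbb E_r\rho^2+C\varepsilon/\bar r\\&\le C\varepsilon\Big(\frac{\bar r\log^2N}{r^2}+\frac1{1-r}+\frac{\mathcal O(r)\log N}r\Big).\end{aligned}$$
Let $h\le1/2$ be dyadic. By (3.4), $\int_h^{2h}\mathcal O\le C\bar h\log N$. Using the bound $m_3\le8$ when $r>1-1/N$, we find
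$$\int_h^{2h}m_3\le C\min\big(\delta^6\,\bar h/h,\ h\bar h^3\big).$$
Summing these bounds with the weights $\bar h$ gives the first claim. Hölder's inequality bounds $\int_h^{2h}m_3^{2/3}$ by $h^{1/3}(\int_h^{2h}m_3)^{2/3}$, and summing gives the second. In both sums, the terms decay geometrically away from $h\approx1$ and $h\approx\delta^2$. ∎

## 4. The cavity equation to second order

We now compare the mean overlap with that of a single spin. Let $\tau:=\kappa a+(1-\kappa)p$, and let $\hat\mu$ be the measure with quantile function $\tau$. We define
$$z(r):=\Gamma_{\hat\mu}(\tau(r))-p(r),\qquad\chi(r):=A_{\hat\mu}(\tau(r))-2rB_{\hat\mu}(\tau(r)).$$
The self-consistency equation is $z=0$. By (2.7), $\chi$ vanishes on the continuous part of the measure when $\hat\mu=\mu_*$.

**Proposition 4.1** (Cavity equation). *Let $\mu$ be admissible, and let $\phi:[0,1)\to[-1,1]$ be measurable and vanish on $[0,r_0)$. Then*
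$$\Big|\int_0^1\phi z\Big|\le C\varepsilon\log^5N+C\delta^4\Big(\sup_r\Big|\int_0^r\phi\Big|+\sup_{\{\phi\ne0\}}\big(|z|+|\chi|\big)\Big).$$

*Proof. Step 1: expansion.* We add a spin $\sigma_0$. For a pair of replicas separating at level $r$, we set
$$R^0:=\sigma_0^1\sigma_0^2,\qquad R^+:=\frac{NR+R^0}{N+1},\qquad x:=R-p(r),\qquad y:=R^0-p(r).$$
With $q=2t\kappa a$, consider the covariances $2c^0$ and $2c^1$ given by
$$c^0:=N\big(t'R^2+q(r)R\big)+2t\tau(r)R^0,$$
$$c^1:=(N+1)\big(t'(R^+)^2+q(r)R^+\big)+t'p(r)^2.$$
Their difference is
$$\Delta:=c^1-c^0=t'\Big(2xy-x^2+\frac{(x-y)^2}{N+1}\Big).$$
Let $\nu_\lambda$ correspond to $c^0+\lambda\Delta$. Under $\nu_0$, our $N$-spin system and the one-spin system with measure $\hat\mu$ are independent given the tree. Under $\nu_1$, the $N+1$ sites are exchangeable. Hence $\nu_1(F)=0$ for $F:=\phi(r_{12})(y_{12}-x_{12})$.

We expand $\lambda\mapsto\nu_\lambda(F)$ to third order at $0$ using (2.9). Since $\Delta$ is bounded, Gronwall's lemma gives $\nu_\lambda(x_{12}^4)\le C\nu_0(x_{12}^4)$. By Hölder's inequality and Lemma 3.4, the Taylor remainder is $O(\delta^6)$. The last term of $\Delta$ contributes $O(1/N)$.

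What remains is a bounded number of terms $\nu_0(\phi(r_{12})\prod x\prod y)$ with bounded coefficients. We sort them by their *degree*, that is, the number of factors $x$.

* The term of degree $0$ is $\int\phi z$.
* Terms of degree $1$ vanish, since $x$ is centered given the tree.
* Terms of degree at least $4$ are $O(\delta^6)$.

It remains to bound the terms of degree $2$ and $3$. In each term, let $\Theta$ be the conditional expectation of $\prod y$ given the tree. It is bounded. Since $\tau$ and $p$ are increasing, Section 2.3 shows that its total variation in any one level is at most $C$. We say that $x_{ij}$ and $y_{ij}$ *sit at* the vertex $i\wedge j$.

*Step 2: degree three.* Suppose first that the three factors $x$ do not all sit at one vertex. Hölder's inequality and the boundedness of the density of the levels give the bound $C\int m_3^{2/3}\int m_3^{1/3}\le C\delta^6$.

Suppose now that they sit at one vertex $v$, of level $r$. We claim that the contribution is at most $C\int\bar r\,m_3\le C\delta^6$. This is clear for $r\ge r_0$. It is also clear if $v$ has at least three children, because the density then contains a factor $r$.

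In the remaining case, $v$ is binary and $r<r_0\le r_{12}$. The term must have the form $y_{12}(xy)(xy)(xy)$ or $y_{12}(xy)(x^2)$, where each bracket carries one pair. Thus an odd number of factors $y$ sit at $v$. Replace these by $R^0$, and move the branching times of $v$ and its ancestors to $0$. This changes $\Theta$ by at most $C(p(r)+\tau(r))\le C\bar r$. Each child subtree of $v$ is then symmetric under a sign flip and independent of the rest, and it carries an odd number of spins. The modified $\Theta$ therefore vanishes, which proves the claim.

*Step 3: degree two, at distinct vertices.* Let the factors be $x_{ij}$ and $x_{kl}$, sitting at $v\ne v'$. We write $x_{ij}=s_v+\rho_{ij}$ and $x_{kl}=s_{v'}+\rho_{kl}$. Here $s_v$ is the value of $s$ at level $r_v$ along any branch through $v$. By (3.5), the product $\rho_{ij}\rho_{kl}$ contributes at most $C\varepsilon\log^4N$.

For $s_v\rho_{kl}$, fix the shape of the tree and all levels except $r_v$. We read $s_v$ along branch $k$ or $l$ if one of them passes through $v$, and along branch $i$ otherwise. The joint law of this branch and of branches $k,l$ does not depend on $r_v$. We can thus integrate in $r_v$ inside the expectation and apply (3.6). Integrating next in $r_{v'}$ with (3.5) gives $C\varepsilon\log^4N$. The product $\rho_{ij}s_{v'}$ is symmetric.

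For $s_vs_{v'}$, we may assume that $v\ne1\wedge2$. We read both factors along one branch if one vertex is an ancestor of the other. Otherwise, we read them along two branches, which separate at a third vertex. With all other levels fixed, we have to bound
$$\mathbb E\iint\mathcal K(r,r')\,s_r\,s'_{r'}\,dr\,dr'.$$
Here $s$ and $s'$ are two processes satisfying (3.6). The kernel $\mathcal K$ is bounded, and its total variation in $r$ is at most $C$ for each $r'$.

Split $[0,1)$ into $2^j$ intervals of equal $\mathfrak n$-mass. Let $\mathcal K_j$ be obtained from $\mathcal K$ by rounding $r$ down to the left endpoint of its interval. Then
$$\mathcal K_j-\mathcal K_{j-1}=\sum_I\mathbf 1_I(r)\,d_I(r'),\qquad\sum_I|d_I(r')|\le C,$$
where $I$ runs over the $2^j$ intervals and $\mathcal K_{-1}:=0$. By (3.6) and Cauchy–Schwarz, this difference contributes at most
$$C\varepsilon\log^4N\sum_I2^{-j/2}\|d_I\|_{L^2(\mathfrak n)}\le C\varepsilon\log^4N.$$
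Once $2^j\ge N^2$, we have $\int|\mathcal K-\mathcal K_j|\,dr\le C/N$. The total for this step is thus at most $C\varepsilon\log^5N$.

*Step 4: degree two, at one vertex $v\ne1\wedge2$.* Fix the shape and all levels except $r=r_{12}$. The conditional expectation of $x_{ij}x_{kl}$ is at most $m_2(r_v)$ in absolute value. It depends on $r$ only if, after relabeling, $1\wedge2=i\wedge k$. In that case it equals
$$\mathbb E\big(\mathbf m_r\cdot\mathbf m'/N-p(r_v)\big)^2.$$
Here $\mathbf m_r$ is read along branch $i$. The vector $\mathbf m'$ is the conditional mean at the vertex $j\wedge l$, or $\sigma^j$ if $j=l$. This is the second moment of a martingale, so it is monotone in $r$.

The function multiplying $\phi(r)$ therefore has total variation at most $Cm_2(r_v)$. An integration by parts and Lemma 3.4 bound the contribution by $C\delta^4\sup_r|\int_0^r\phi|$.

*Step 5: degree two, at the vertex $1\wedge2$.* The terms of degree two come from
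$$2t'^2\,y_{12}\,\mathfrak D_2(xy)\,\mathfrak D_4(xy),\qquad-t'y_{12}\,\mathfrak D_2(x^2),\qquad-2t'x_{12}\,\mathfrak D_2(xy).$$
In the present case, all factors sit at the same vertex, of level $r$. In the last two expressions $\Theta=z(r)$, so they contribute at most $C\delta^4\sup_{\{\phi\ne0\}}|z|$.

In the first expression, we use that $\rho$ is centered given the branch up to the vertex. The conditional expectation of $x_{ij}x_{kl}$ is therefore $\mathbb Es_r^2+O(\mathbb E_r\rho^2)$. Since $r\ge r_0$, the error contributes $O(\delta^6)$. The main part is
$$2t'^2\int_0^1\phi(r)\,\mathfrak c(r)\,\mathbb Es_r^2\,dr.$$
Here $\mathfrak c(r)$ is the density at $r_{12}=r$ of the part of $\nu_0(y_{12}\,\mathfrak D_2y\,\mathfrak D_4y)$ in which all three pairs sit at the same vertex. It involves only the one-spin system. To finish, it suffices to show that $\mathfrak c=4\chi$.

Fix $r$ and small $h,\eta>0$. For $|\lambda|\le2t\eta$, consider the one-spin system whose quantile function equals
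$$\tau\ \text{ on }[0,r),\qquad\tau(r)+\eta+\frac\lambda{2t}\ \text{ on }[r,r+h),\qquad\tau+2\eta\ \text{ on }[r+h,1).$$
We lengthen the time interval if necessary. Let $g$ be the indicator that the level of a pair lies in $[r,r+h)$, and let $J_h(\lambda):=h^{-1}\nu(g_{12}y_{12})$ in this system.

Functions of the level alone contribute nothing to (2.9), by the last invariance property in Section 2.3. We may thus apply (2.9) with $\Delta=gy$. It shows that $J_h'''$ is bounded uniformly in $h$, and that
$$J_h''(0)=h^{-1}\nu\big(g_{12}y_{12}\,\mathfrak D_2(gy)\,\mathfrak D_4(gy)\big).$$
Trees with two distinct vertices in $[r,r+h)$ have probability $O(h^2)$. Hence $J_h''(0)\to\mathfrak c(r)$ as $h\to0$ and then $\eta\to0$.

On the other hand, as $h\to0$, $J_h(\lambda)$ converges to $\Gamma_\eta(\tau(r)+\eta+\lambda/(2t))-p(r)$. Here $\Gamma_\eta$ is associated with the limiting measure, whose distribution function equals $r$ on $(\tau(r),\tau(r)+2\eta)$. The bound on $J_h'''$ implies that the second derivatives converge as well. By (2.6), their limit tends to $4\chi(r)$ as $\eta\to0$. ∎

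## 5. Rigidity under oscillating perturbations

We now modulate the Parisi measure and show that this lowers $G$.

Split $[q_*/3,2q_*/3)$ into half-open intervals $I_1,\dots,I_k$ of length $\ell$. Fix a smooth $\omega:(0,1)\to[-1,1]$ with compact support and zero integral, equal to $1$ on $[1/8,1/4]$. Let $\omega_j$ be its copy on $I_j$, obtained by an affine change of variable. For $\theta\in[-1,1]^k$, we set
$$\mu_\theta:=\mu_*+\alpha\sum_{j=1}^k\theta_j\,\omega_j(u)\,du.$$
By (3.1),
$$\alpha\le Cb_0^{1/2}b^{5/2}(\log N)^{-5},\qquad\ell=o(\alpha),\qquad\varepsilon\le\alpha^2\ell^3/b_0.\tag{5.1}$$
So $\mu_\theta$ is a probability measure whose density on $[0,q_*)$ lies between two positive constants. Its distribution and quantile functions satisfy
$$|\zeta_\theta-\zeta_*|+|a_\theta-a_*|\le C\alpha\ell.\tag{5.2}$$

**Proposition 5.1** (Rigidity). *There is $c_1>0$, depending only on $t$, with the following property. For every $b_0$, if $b$ is small enough and $N$ is large enough, then*
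$$G(\kappa,\mu_\theta)\le\bar F_N(t,0)-c_1\alpha^2\ell^4$$
*for every $\kappa\in[\ell^2,2\ell^2]$ and every $\theta$ such that $|\theta_j|\ge1/2$ for at least half of the indices.*

*Proof. Step 1: a nearby admissible measure.* Among the probability measures $\pi(du,d\bar u)$ on $[0,1]^2$ with second marginal $\mu_\theta$, choose one that maximizes
$$G(\kappa,\mu)-t\kappa d^2,\qquad d^2:=\int(u-\bar u)^2\,d\pi,$$
where $\mu$ is the first marginal. A maximizer exists by compactness. Comparing with the diagonal coupling and using Lemma 2.2, we get
$$t\kappa d^2\le\bar F_N(t,0)-G(\kappa,\mu_\theta).$$
It thus suffices to derive a contradiction from the assumption $d\le b_1\alpha\ell$, where $b_1>0$ is small and depends only on $t$.

By (2.5), for every $(u,\bar u)\in\operatorname{supp}\pi$, the point $u$ maximizes
$$v\longmapsto2\int_0^v(\gamma(w)-w)\,dw-(v-\bar u)^2$$
over $[0,1]$. The derivative $2(\gamma(v)-2v+\bar u)$ is nonnegative at $0$ and nonpositive at $1$. It therefore vanishes at $u$, even if $u$ is an endpoint. We obtain
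$$\gamma(u)-u=u-\bar u,\qquad\gamma'(u)\le2,\qquad\int_v^u(\gamma(u)-\gamma(w))\,dw\le(u-v)^2\quad(0\le v\le u).$$
If $v\ge u/2$, the last inequality at $2v-u$ and the monotonicity of $\gamma$ give $\gamma(u)-\gamma(v)\le4(u-v)$. If $v<u/2$, the same bound follows from $\gamma(u)\le2u$. Moreover,
$$\|p-a\|_{L^2}=d,\qquad\|a-a_\theta\|_{L^2}\le d.$$
Together with (5.2), this shows that $\mu$ is admissible.

*Step 2: good intervals.* Let $\tau$ and $\hat\mu$ be as in Section 4, and let $\hat\zeta$ be the distribution function of $\hat\mu$. Then
$$\|\hat\zeta-\zeta_\theta\|_{L^1}=\|\tau-a_\theta\|_{L^1}\le2b_1\alpha\ell.$$
Let $3I_j$ be the interval concentric with $I_j$ and three times as long. By Markov's inequality, at least $k/4$ indices satisfy
$$|\theta_j|\ge\frac12,\qquad\int_{3I_j}|\hat\zeta-\zeta_\theta|\le Cb_1\alpha\ell^2.\tag{5.3}$$
We call these indices good. Since $\hat\zeta$ is increasing and $\zeta_\theta$ is Lipschitz on $3I_j$, (5.2) and (5.3) imply
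$$|\hat\zeta-\zeta_*|\le C\sqrt\alpha\,\ell=o(\ell)\qquad\text{on a neighborhood of }\overline{I_j}.\tag{5.4}$$

*Step 3: the self-consistency equation fails on a good interval.* Let $g(u):=\Gamma_{\hat\mu}(u)-u$, and write $A,B$ for $A_{\hat\mu},B_{\hat\mu}$. By (2.6) and (2.7),
$$\frac{g''}{16t^2}=(A-A_*)-2\zeta_*(B-B_*)-2(\hat\zeta-\zeta_*)B\qquad\text{on }I_j.$$
By (2.8) and (5.4), the first two terms vary by $O(\ell^2)$ on $I_j$. In the third, we may replace $B$ by its value $B_j\ge c$ at the center of $I_j$, at a cost $O(\ell^2)$. Integrating twice and using (5.3), we find that on $I_j$,
$$g=Q_j-32t^2B_j\,h_j+O\big(\ell^4+b_1\alpha\ell^3\big).$$
Here $Q_j$ is a polynomial of degree at most two, and $h_j'''=\alpha\theta_j\omega_j$.

In the part of $I_j$ where $\omega_j=1$, choose four intervals of length $\ell/64$ at mutual distances at least $\ell/64$. Take one point in each, and form the third divided difference. It annihilates $Q_j$, its coefficients are $O(\ell^{-3})$, and its value on $h_j$ is $\alpha\theta_j/6$. If $b_1$ is small, its value on $g$ is therefore at least $c\alpha$ in absolute value.

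It follows that for each real number $\lambda$, we have $|g-\lambda|\ge c\alpha\ell^3$ throughout at least one of the four intervals. By (5.4), each of them has $\hat\mu$-mass at least $c\ell$. Hence
$$\inf_{\lambda\in\mathbb R}\int_{I_j}|g-\lambda|\,d\hat\mu\ge c\alpha\ell^4.$$
By duality, there is $\varphi_j:I_j\to[-1,1]$ with $\int\varphi_j\,d\hat\mu=0$ and $\int\varphi_jg\,d\hat\mu\ge c\alpha\ell^4$. The constant $c$ does not depend on $b_1$.

*Step 4: contradiction with the cavity equation.* Let $\phi:=\sum_{j\text{ good}}\varphi_j\circ\tau$, each $\varphi_j$ being extended by zero. Since $z=g\circ\tau+\kappa(a-p)$, we have
$$\int_0^1\phi z\ge c\alpha\ell^3-2b_1\alpha\ell^3\ge\frac c2\,\alpha\ell^3,\tag{5.5}$$
once $b_1$ is fixed small enough.

If $\phi(r)\ne0$, then $r$ lies between the left and right limits of $\hat\zeta$ at $\tau(r)$. By (5.4), $|r-\zeta_*(\tau(r))|\le\ell$. In particular $r\ge r_0$, and (2.7) and (2.8) give $|z(r)|+|\chi(r)|\le C\ell$. Also, $\phi$ has zero integral on each interval $\tau^{-1}(I_j)$, which has length at most $C\ell$ when $j$ is good. Thus $\sup_r|\int_0^r\phi|\le C\ell$.

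Proposition 4.1 and (5.1) now yield
$$\Big|\int_0^1\phi z\Big|\le C\varepsilon\log^5N+C\delta^4\ell\le C\alpha\ell^3\Big(b^{5/2}b_0^{-1/2}+b_0^{-2/3}\alpha^{1/3}\log^{4/3}N\Big).$$
The last term in the parentheses tends to zero. For $b$ small and $N$ large, this contradicts (5.5). ∎

## 6. From curvature to the finite-size correction

It remains to turn the rigidity into a lower bound on $M$. The next lemma goes in the direction opposite to the concentration estimate of [4, Theorem 5.1].

**Lemma 6.1** (Curvature forces fluctuations). *Let $V(\kappa,\theta):=N\ell^3M(\kappa,\mu_\theta)$. For $\kappa\in[\ell^2,2\ell^2]$ and $\theta\in[-1,1]^k$,*
$$\sum_{j=1}^k\big(-\partial_{\theta_j}^2G(\kappa,\mu_\theta)\big)_+\le C\alpha^2\ell^4\big(V+\sqrt V\big).$$

*Proof.* We use (2.4) with $\eta:=\partial_{\theta_j}\zeta_\theta$, which is supported in $I_j$ and satisfies $\int\eta^2\le\alpha^2\ell^3$. We have $-\partial_{\theta_j}^2G=\mathbb EU_2(0,0)/N$.

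Let $Y:=DN\int\eta(u)S(u)\,du$. Itô's formula gives $Y=U_1(0,0)+\sqrt{2D}\int\nabla U_1\cdot dW$. Hence $2D\,\mathbb E\int|\nabla U_1|^2\le\operatorname{Var}Y$, the gradient being evaluated along the branch. Applying Itô's formula to $U_2$, and using $\zeta\le1$ and $|\nabla U|^2\le N$, we get
$$\mathbb EU_2(0,0)\le\operatorname{Var}Y+2\big(2DN\alpha^2\ell^3\operatorname{Var}Y\big)^{1/2}.$$
By Cauchy–Schwarz, $\operatorname{Var}Y\le D^2N^2\alpha^2\ell^3v_j$, where $v_j:=\int_{I_j}\operatorname{Var}S(u)\,du$. The variable $S_r$ is a conditional mean of $R$, and the density of $\mu_\theta$ is bounded below. Therefore $\sum_jv_j\le CM(\kappa,\mu_\theta)$. We sum over $j$, using $D\le C\ell^2$ and $\sum_j\sqrt{v_j}\le(k\sum_jv_j)^{1/2}$. ∎

*Proof of Theorem 1.1.* Let $\mathcal D_N:=\bar F_N(t,0)-f$. We will choose $b_0$ below, depending only on $t$, and then take $b$ as in Proposition 5.1. It suffices to bound $N\ell\,\mathcal D_N$ below by a positive constant. Since $\alpha^2\ell^4=b_0/(N\ell)$, we may assume that
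$$\mathcal D_N\le\tfrac14c_1\alpha^2\ell^4.\tag{6.1}$$

*Step 1: a random modulation.* Let $\theta_1(\cdot),\dots,\theta_k(\cdot)$ be independent solutions of $d\theta_j=(1-\theta_j^2)\,dW_j$ started from $0$. We write $\mathbf E$ for the expectation over them. Each $\theta_j$ is a martingale in $(-1,1)$ that converges to $\pm1$. We can thus fix an absolute constant $T$ such that $|\theta_j(T)|\ge1/2$ with probability at least $3/4$.

By Markov's inequality, Proposition 5.1 applies to $\theta(T)$ with probability at least $1/2$. Lemma 2.2 gives $G\le\bar F_N(t,0)$ in all cases, and also $G(\kappa,\mu_*)\ge f$. With (6.1), we obtain for every $\kappa\in[\ell^2,2\ell^2]$ that
$$G(\kappa,\mu_*)-\mathbf EG(\kappa,\mu_{\theta(T)})\ge\tfrac12c_1\alpha^2\ell^4-\mathcal D_N\ge\tfrac14c_1\alpha^2\ell^4.$$

*Step 2: the overlap fluctuates.* By Itô's formula, the left side equals
$$-\frac12\,\mathbf E\int_0^T\sum_j\big(1-\theta_j(s)^2\big)^2\,\partial_{\theta_j}^2G(\kappa,\mu_{\theta(s)})\,ds.$$
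Lemma 6.1 and Jensen's inequality then give a constant $c_2>0$, depending only on $t$, such that
$$\frac1T\int_0^T\mathbf E\,M(\kappa,\mu_{\theta(s)})\,ds\ge\frac{c_2}{N\ell^3}.$$

*Step 3: integration in $\kappa$.* The process $\theta(\cdot)$ does not depend on $\kappa$. Integrating the last bound over $[\ell^2,2\ell^2]$, we find $\theta\in[-1,1]^k$ such that
$$\int_{\ell^2}^{2\ell^2}M(\kappa,\mu_\theta)\,d\kappa\ge\frac{c_2}{N\ell}.$$
By (2.2), Lemma 2.2 and (5.2),
$$\bar F_N(t,0)\ge G(2\ell^2,\mu_\theta)+\frac{tc_2}{N\ell}\ge f-C\alpha^2\ell^4+\frac{tc_2}{N\ell}=f+\frac{tc_2-Cb_0}{N\ell}.$$
We choose $b_0$ so that $Cb_0\le tc_2/2$. In view of (3.1), this proves (1.1). ∎
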